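# Nearly Stable Matching Markets With Hard Quotas and Arbitrary Complementarities Across Worker Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-sided markets in which firms hire teams of workers of several types. A firm ranks the workers within each type. Its preferences and constraints are otherwise arbitrary, and may involve minimum quotas with closure, fixed proportions or increasing returns. Stable matchings then need not exist. We prove that every such market, with $n$ participants and teams of size at most $k$, has a matching that violates no constraint and is *stable up to $O(k\log^3 n)$ workers per type*: for every firm, a set with that many workers of each type meets all of its blocking teams. With additive scores and arbitrary quotas, deleting these workers from the firm's list makes the matching exactly stable. The bound is optimal up to the logarithmic factor. One spare seat per operating firm removes all dependence on $n$. Finding such a matching is PPAD-hard, but learning one from bandit feedback costs each firm only $\widetilde O(\sqrt T)$ cumulative instability over $T$ rounds.

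## 1. Introduction

The deferred acceptance algorithm of Gale and Shapley (1962) relies on workers being substitutes. Many employers see them as complements. A clinic needs both a surgeon and an anaesthetist, and a project that cannot staff every role does not run. Stable matchings can fail to exist in these markets. Known remedies restrict the pattern of complementarities, pass to a large-market limit, or change capacities.

Li, Cheng and Dai (2024) propose a model with a useful structure. Workers come in types, complementarity acts across types, and each firm ranks the workers of each type. They ask for stable matchings in this model and for a way to learn them. Their Appendix A suggests that responsiveness within types, which they call marginal preference, suffices for existence. Their analysis covers additive scores and abundant workers. Once workers can be scarce, exact existence fails even for teams of two (Section 6).

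We show that their condition does guarantee near-stability, with no further assumption on preferences. There are three contributions.

First, every market has a feasible matching in which all blocking teams of each firm are met by $O(k\log^3 n)$ workers per type. The matching is deterministic, nobody holds two jobs, all quotas hold exactly, and the guarantee covers every firm. We need no convexity, transfers or replication of agents.

Second, we examine the limits of this guarantee. At least $k/2$ workers per type are necessary. One extra seat per operating firm gives a bound depending only on $k$. Computing even a far weaker approximation is PPAD-hard.

Third, we show that these matchings can be learned when scores are unknown. The rate has the order that Li, Cheng and Dai state for additive utilities, and it holds for nonlinear team utilities and every problem instance.

Section 2 states the problem and Section 3 explains the obstacles. Section 4 gives the construction and Section 5 its guarantees. Sections 6 and 7 contain examples and related work. The detailed proofs are in the supplement.

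## 2. Problem

**Notations.** We write $[N]=\{1,\dots,N\}$ and $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$. Logarithms are natural.

### 2.1 Environment

**(I) Participants.** There are $N$ firms and a set $\mathcal K$ of $K$ workers, with $n=N+K\ge3$. Firm $i$ partitions $\mathcal K$ into at most $M$ types $\mathcal K_i^m$. Different firms may use different partitions.

**(II) Quota.** Firm $i$ has a family $\mathcal F_i$ of feasible teams. It contains $\emptyset$, and its members have size at most $Q_i$. Put $k=\max_iQ_i\ge1$ and $Q=\sum_iQ_i$. The *head count* $z(S)$ lists the number of workers of each type in $S$. In the leading example, a firm either closes or hires at least $q_i^m$ workers of each type $m$ and at most $Q_i$ in total.

**(III) Two-sided Complementary Preferences.** Worker $w$ has a strictly ordered list of $d_w$ acceptable firms. Firm $i$ has a utility $v_i:\mathcal F_i\to\mathbb R$ and a strict ranking of each type. We make one assumption throughout.

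**Assumption 1 (Responsiveness within types).** Let $S\in\mathcal F_i$ and $w\in S$. If $w'\notin S$ has the same type as $w$ and is ranked higher, then $S-w+w'\in\mathcal F_i$ and $v_i(S-w+w')\ge v_i(S)$.

Two special cases will give a stronger conclusion.

- A firm is *separable* if $\mathcal F_i$ consists of all teams of acceptable workers whose head count lies in some set $Z_i$, and $v_i(S)=g_i(z(S))+\sum_{w\in S}\mu_{iw}$. Both $Z_i$ and $g_i$ are arbitrary. Workers are ranked by score, with unacceptable ones last.
- A firm has *fixed composition* if all its nonempty feasible teams have the same head count.

### 2.2 Policy

**(IV) Matching.** A matching $u$ consists of disjoint teams $u_i\in\mathcal F_i$ whose members find their firm acceptable. A worker is *willing* for firm $i$ if she belongs to $u_i$ or strictly prefers $i$ to her assignment. Let $A_i(u)$ be the set of these workers.

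**(V) Stability.**

**Definition 1 (Blocking team).** A team $S\in\mathcal F_i$ blocks $u$ at firm $i$ if $S\subseteq A_i(u)$ and $v_i(S)>v_i(u_i)$.

**Definition 2 (Stability up to $s$ workers per type).** A matching is *$s$-stable* if each firm $i$ has a set $H_i$, with at most $s$ workers of each type, that meets every team blocking at $i$.

For $s=0$ this is ordinary stability against a firm and any group of workers.

**(VI) Matching Score.** In the learning problem, feasibility depends only on head counts and the scores $\mu_{iw}\in[0,1]$ are unknown. The utility $v_i(S)$ is a known function of the multiset of (type, score) pairs in $S$. It is nondecreasing and 1-Lipschitz in each score. In each of $T$ rounds the platform chooses a matching $u(t)$. For every matched pair it observes $\mu_{iw}$ plus independent, centered, 1-sub-Gaussian noise.

**(VII) Regret.** A firm-optimal stable matching may not exist, so we measure instability. Let
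$$
I_i^s(u)=\min_H\ \max_{S\in\mathcal F_i,\ S\subseteq A_i(u)\setminus H}\big(v_i(S)-v_i(u_i)\big)_+,
$$
where $H$ has at most $s$ workers of each type. The regret of firm $i$ is $\sum_{t\le T}I_i^s(u(t))$.

## 3. Challenges and Solutions

**Challenge 1: How can all firms be kept from blocking at once?** A fixed-point theorem yields a fractional outcome, but rounding it releases workers. A closed firm may collect these workers from all over the market. We give each worker thresholds on her list, and let each firm plan against the workers whose thresholds admit it. A worker who is placed within her threshold then creates no unplanned opportunity for any firm.

**Challenge 2: How can the quotas hold exactly?** Divisibility alone can prevent placing everyone within one threshold, and the leftover workers may be essential to other firms. We use logarithmically many thresholds, each responsible for half as much of a worker as the previous one. Rounding errors are passed from level to level and averaged on the way. The same structure makes the fractional assignment well connected, so that a small random sample of it contains an integral assignment.

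## 4. Algorithms

### 4.1 Algorithm Description

*Layered matching* takes an integer $J\ge1$. The main case is $J=1$. For a sufficiently large absolute constant $c_0$, set
$$
b=\lceil c_0k\log n\rceil,\qquad b_\ell=2^\ell b,\qquad \Gamma=\lceil200\log n\rceil .
$$
The *levels* are $\ell=0,\dots,L$, where $L$ is the least nonnegative integer with $b_L>K$.

**Step 1: Pool Stage.** Worker $w$ has a threshold $\tau_{w\ell}\in[0,d_w]$ at each level. If firm $i$ has position $r$ on her list, she enters its *pool* $P_{i\ell}$ with probability $\operatorname{clip}(\tau_{w\ell}-r+1)$. These events are independent. She never enters the pool of an unacceptable firm.

**Step 2: Planning Stage.** Firm $i$ reads its ranking of each type from the top and cuts off $J$ consecutive segments. A segment ends as soon as it contains $b_\ell$ members of $P_{i\ell}$ for some $\ell$. The least such $\ell$ is its level, and those $b_\ell$ members are its *window*. If the ranking runs out first, the segment ends without a window and later segments are empty.

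Let $C^j$ be the union of the first $j$ segments of all types, with $C^0=\emptyset$, and let
$$
V^j=\max\{v_i(S):S\in\mathcal F_i,\ S\cap C^j=\emptyset\}.
$$
The firm picks $j\in[J]$ minimizing $V^{j-1}-V^j$ and a *benchmark team* $Y$ attaining $V^j$. Ties are broken by a fixed rule.

For each type present in $Y$, the ranking extends beyond segment $j$, so that segment has a window. The firm creates a *post* $h$ with that window $B_h$ and level $\ell_h$. Its demand $z_h\ge1$ is the number of workers of the type in $Y$. The firm's *plan* consists of $C=C^j$, $C^-=C^{j-1}$, $Y$ and these posts.

**Step 3: Clearing Stage.** The random pools give each firm a lottery over plans. Define the *load*
$$
D_{w\ell}=\mathbb E\sum_{h:\ \ell_h=\ell,\ w\in B_h}\frac{z_h}{b_\ell},
$$
summing over the posts of all firms. Choose thresholds such that $D_{w\ell}\le2^{-\ell-1}$, with equality whenever $\tau_{w\ell}<d_w$ (Appendix B).

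**Step 4: Plan Selection Stage.** Select one plan per firm and fill its posts fractionally from their windows, nearly preserving every worker's unused mass after every level (Appendix C).

**Step 5: Assignment Stage.** Each worker draws $2\Gamma$ options from her fractional assignment. Give every worker one of her draws so that each post is filled exactly (Appendix D).

### 4.2 Unknown Scores

Fix $\delta\in(0,1)$ and let $\beta=\sqrt{2\log(2NKT/\delta)}$. A pair with $n_{iw}\ge1$ observations and empirical mean $\widehat\mu_{iw}$ receives the index $\bar\mu_{iw}=\operatorname{clip}(\widehat\mu_{iw}+\beta/\sqrt{n_{iw}})$. An unobserved pair receives index 1. *Optimistic layered matching* applies Section 4.1, with $J=1$, to these indices in every round.

## 5. Properties of Layered Matching: Stability and Regret

### 5.1 Stability

**Theorem 5.1.** Let $s^*=8\Gamma b(L+1)+k=O(k\log^3n)$.

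1. Every market satisfying Assumption 1 has an $s^*$-stable matching $u$.
2. In this matching, $H_i$ can be chosen disjoint from $u_i$ for every firm that is separable or has fixed composition. If all firms are of these kinds, $u$ is exactly stable once the pairs $(i,w)$ with $w\in H_i$ are deleted.
3. Suppose only that utilities lie in $[0,1]$, in addition to Assumption 1. For every $J\ge1$ there are a matching $u$ and sets $H_i$ disjoint from $u_i$, with at most $Js^*$ workers per type, such that $v_i(S)\le v_i(u_i)+1/J$ for all feasible $S\subseteq A_i(u)\setminus H_i$.

*Proof.* In outline, each firm receives an upgrade of its benchmark team, so every blocking team meets its set $C$. That set contains at most $Jb_\ell$ pool members of each type at level $\ell$, and a worker's draw reaches that level with probability $O(2^{-\ell})$. Hence few members of $C$ remain willing. Appendices B–E give the full proof. ∎

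*Remark.* Letting firms choose teams in turn gives $Q$-stability. Theorem 5.1 replaces the total quota of the market by the largest single quota, up to logarithms. The number of types does not enter. In the leading example, a firm that is left closed although it prefers to operate has fewer than $q_i^m+s^*$ willing workers of some type $m$.

**Theorem 5.2.** For every even $k$ and every $M$ divisible by 3, there is a market of separable firms with the following property. In every matching, at some firm, any set meeting all blocking teams has at least $k/2$ workers of one type and at least $kM/18$ workers in total.

The proof is Example 2 below. Thus both the bound per type and the total $Ms^*$ are optimal up to $O(\log^3n)$.

### 5.2 Spare Seats

A small allowance for extra workers removes the dependence on market size.

**Theorem 5.3.** For every $\gamma\in(0,1]$ there is an assignment $u$ of workers to acceptable firms, with some possibly unassigned, such that:

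1. each $u_i$ consists of a team $u_i'\in\mathcal F_i$ and at most $\lceil\gamma|u_i'|\rceil$ extra workers;
2. for each $i$, a set of $O(k\gamma^{-2}\log(2k/\gamma))$ workers per type meets every feasible $S\subseteq A_i(u)$ with $v_i(S)>v_i(u_i')$.

*Proof.* See Appendix F. ∎

*Remark.* Closed firms receive nobody. With $\gamma=1/k$, an operating firm needs one spare seat and the bound is $O(k^3\log 2k)$.

### 5.3 Complexity

Step 3 uses a fixed point, and we do not claim an efficient implementation. The next result explains why.

**Theorem 5.4.** For every fixed $\varepsilon\in(0,1)$, finding an $n^{1-\varepsilon}$-stable matching is PPAD-hard, even if $k\le6$ and all firms have fixed composition.

*Proof.* See Appendix G. ∎

### 5.4 Regret Upper Bound

**Theorem 5.5.** For every score matrix, with probability at least $1-\delta$, optimistic layered matching satisfies
$$
\sum_{t=1}^TI_i^{s^*}(u(t))\le K+4\beta\sqrt{Q_iKT}\qquad\text{for all }i\in[N].
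$$

*Proof.* See Appendix H. ∎

*Remark.* Suppose types are common to all firms, the largest has $K_{\max}$ workers, and $Q_i\ge M$. The sum over firms is then at most $NK+4\beta Q\sqrt{K_{\max}T}$. Li, Cheng and Dai state a bound with this leading order for signed Bayesian regret. Our benchmark is different: every term is nonnegative, so errors cannot cancel across rounds or firms.

## 6. Examples

**Example 1.** Matching type by type does not control exchanges across types. In Example 1 of Li, Cheng and Dai (2024), double matching gives firm 1 the team $\{D_2,D_4,S_1,S_3,S_5\}$. It gives $D_1$ to firm 2, although $D_1$ prefers firm 1. Firm 1 values $D_1$ at $0.406$ and $S_3$ at $0.040$, and replacing $S_3$ by $D_1$ respects its quotas. The resulting team blocks in the sense of Definition 1.

**Example 2 (proof of Theorem 5.2).** Write $k=2q$ and $M=3G$. There are $G$ regions. Each contains three types of $2q-1$ workers, indexed by $j\in\mathbb Z_3$. There are $G+1$ firms of each class $j\in\mathbb Z_3$. A class-$j$ firm either closes, with utility 0, or hires $q$ workers of each of the types $j$ and $j+1$ from one region, with utility 1. Type-$j$ workers list the class-$j$ firms, followed by the class-$(j-1)$ firms.

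Any two firms hiring in one region need a common type, so a region supplies at most one firm. If that firm has class $j-1$, or if the region supplies nobody, all its workers of types $j$ and $j+1$ are willing for every class-$j$ firm.

Some class therefore has at least $G/3$ such regions. At most $G$ firms operate, so a firm of this class is closed. A set meeting all its blocking teams must contain $q$ workers of one type in each of these regions. The total is at least $qG/3=kM/18$. ∎

## 7. Related Works

**Matching with Complementarities.** Che, Kim and Kojima (2019) prove existence with a continuum of workers when choices are convex and continuous, and deduce approximate stability in large finite economies. Azevedo and Hatfield (2018) use a continuum on both sides. Huang (2022) and Iwase et al. (2026) obtain exact existence under restrictions on the preference profile. Theorem 5.1 concerns a single finite market with nonconvex preferences and imposes no relation between different firms. We know of no earlier polylogarithmic guarantee for every firm in this generality.

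**Near-feasible and Almost-stable Matching.** Nguyen and Vohra (2018), Nguyen, Nguyen and Teytelboym (2021) and Csáji (2025) round fractional stable solutions by changing capacities. Applied to teams, Csáji's hypergraph theorem can change the capacity of an individual worker. Csáji (2026) proves related PPAD-hardness results. Kawase and Iwasaki (2019) approximate utilities under constraints closed under subsets, which excludes minimum quotas. Definition 2 is closest in spirit to the per-agent count of blocking pairs of Glitzner and Manlove (2026).

**Minimum Quotas.** Biró et al. (2010) show that lower quotas with closure can destroy existence. Fish, Gonczarowski and Hart (2024) study a related one-type problem and obtain slack linear in the number of goods. They require everyone to use her favorite open good, so our theorem does not settle their open question.

**Learning and Techniques.** Liu, Mania and Jordan (2020) and Kong and Li (2023) study regret against exact stable matchings. The use of optimism to bound instability follows Jagadeesan et al. (2021). Our thresholds are inspired by the cutoffs of Azevedo and Leshno (2016) and by the voter thresholds of Jiang, Munagala and Wang (2020). Rounding one binary digit at a time is due to Lovász, Spencer and Vesztergombi (1986). Goel, Kapralov and Khanna (2010) use cut counting to show that sampling preserves perfect matchings. The new ingredients here are the layered fixed point and the passing of rounding errors between its levels.

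## 8. Conclusion and Future Work

Responsiveness within types is enough to confine instability to a short list of workers at each firm, whatever the complementarities across types. Our constants are large and have not been optimized. Two questions remain open. We do not know whether any dependence on $n$ is necessary when quotas hold exactly. We also do not know whether part 2 of Theorem 5.1 holds for all preferences satisfying Assumption 1.

---

# Supplement

Appendix A collects the tools. Appendices B–E prove Theorem 5.1, and Appendices F–H prove Theorems 5.3–5.5.

## A. Tools

Besides Brouwer's and Hall's theorems, flow integrality, and the Chernoff and Bernstein inequalities, we use the following results.

- **Banaszczyk (1998).** Vectors of Euclidean norm at most 1 have a signed sum in $5\mathcal C$, for any symmetric convex body $\mathcal C$ of standard Gaussian measure at least $1/2$. Take $\mathcal C$ to be an intersection of slabs with a large ball. Then for any $2d$ test vectors $\zeta$, some signed sum $\Sigma$ satisfies $|\langle\zeta,\Sigma\rangle|\le5\|\zeta\|_2\sqrt{2\log(8d)}$ for all of them.
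- **Beck and Fiala (1981).** Vectors of $\ell_1$ norm at most 1 have a signed sum of $\ell_\infty$ norm at most 2.
- **Karger and Stein (1996).** A weighted undirected graph on at most $n$ vertices with minimum cut $c>0$ has at most $n^{2\alpha}$ cuts of weight at most $\alpha c$, for each integer $\alpha\ge1$.
- **Lovász local lemma.** Events of probability at most $p$, each mutually independent of all but $\Delta$ others, can all be avoided if $ep(\Delta+1)\le1$.

**Lemma A.1 (Rounding lotteries).** Let each firm have a finite lottery over its own plans, with probabilities $\pi_\sigma$. Each plan $\sigma$ carries a vector $\xi_\sigma$ with $\|\xi_\sigma\|_2\le1$ and numbers $a_{r\sigma}\in[0,1]$ for $r\in[d]$. Let $\zeta_1,\dots,\zeta_d$ have norm at most 1, and put $\lambda=\log(8d)$. Suppose $\sum_\sigma\pi_\sigma a_{r\sigma}\le\nu$ for all $r$, where $\nu\ge3600\lambda$. Then one can select one positive-probability plan per firm, with indicators $X_\sigma$, such that for all $r$,
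$$
\Big|\sum_\sigma(X_\sigma-\pi_\sigma)a_{r\sigma}\Big|\le60\sqrt{\nu\lambda},\qquad
\Big|\Big\langle\zeta_r,\sum_\sigma(X_\sigma-\pi_\sigma)\xi_\sigma\Big\rangle\Big|\le60\sqrt\lambda .
$$

*Proof.* Make the probabilities dyadic by an arbitrarily small change within their supports. Suppose they are multiples of $2^{-j}$, with $j\ge1$. Each firm has an even number of plans whose probability is an odd multiple. Pair these plans within the firm. Moving mass $2^{-j}$ within each pair, in either direction, makes all probabilities multiples of $2^{-j+1}$.

To the pair $\{\sigma,\sigma'\}$ associate the vector $(\xi_\sigma-\xi_{\sigma'},\mathbf e)/\sqrt5$, where $\mathbf e$ is a new unit coordinate belonging to that pair. Choose the directions by Banaszczyk's theorem, with test vectors $(\zeta_r,0)$ and $(0,(a_{r\sigma}-a_{r\sigma'})_{\text{pairs}})$.

Every paired plan has probability at least $2^{-j}$, and $(a-a')^2\le a+a'$ on $[0,1]^2$. So while the current means $\sum_\sigma\pi_\sigma a_{r\sigma}$ are at most $2\nu$, the second test vector has squared norm at most $2^{j+1}\nu$. The two errors at this step are then at most $5\sqrt{20\nu\lambda}\,2^{-j/2}$ and $5\sqrt{10\lambda}\,2^{-j}$.

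Summed over $j\ge1$, these are below $55\sqrt{\nu\lambda}$ and $16\sqrt\lambda$. Since $60\sqrt{\nu\lambda}\le\nu$, induction shows that the means do stay below $2\nu$. The remaining slack absorbs the initial change. ∎

## B. Clearing Thresholds

**Lemma B.1.** For any positive targets $\theta_\ell$ there are thresholds with $D_{w\ell}\le\theta_\ell$, and with equality whenever $\tau_{w\ell}<d_w$.

*Proof.* A plan is a fixed function of the pools, whose probabilities are continuous in $\tau$. Hence $D$ is continuous. Map $\tau$ to the projection of $(\tau_{w\ell}+\theta_\ell-D_{w\ell})_{w,\ell}$ onto $\prod_{w,\ell}[0,d_w]$, and take a fixed point. If $D_{w\ell}>\theta_\ell$, then $\tau_{w\ell}=0$. But then $w$ enters no level-$\ell$ pool and $D_{w\ell}=0$, a contradiction. If $D_{w\ell}<\theta_\ell$, then $\tau_{w\ell}=d_w$. ∎

Fix such thresholds for $\theta_\ell=2^{-\ell-1}$, and discard plans of probability zero. Let $P^\circ_{i\ell}$ be the set of workers who enter $P_{i\ell}$ with probability one. Three facts follow.

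- **(B1)** Every plan of firm $i$ has $|C\cap\mathcal K_i^m\cap P^\circ_{i\ell}|\le Jb_\ell$ for all $m,\ell$. Indeed, a segment contains at most $b_\ell$ members of the level-$\ell$ pool.
- **(B2)** If $w$ lies in a level-$\ell$ window of firm $i'$, then $w\in P^\circ_{i\ell}$ for every firm $i$ that she prefers to $i'$. Indeed, the position of $i'$ on her list is less than $\tau_{w\ell}+1$.
- **(B3)** If $\tau_{w\ell}=d_w$, then $w\in P^\circ_{i\ell}$ for every firm $i$ acceptable to her.

Let $\ell_w^*$ be the least level with $\tau_{w\ell}=d_w$. It exists because there are no posts at level $L$. Define the *residual* $R_{w\ell}=1-\sum_{j\le\ell}D_{wj}$, with $R_{w,-1}=1$. Then
$$
R_{w\ell}\ge2^{-\ell-1}\ \text{ for all }\ell,\qquad R_{w,\ell-1}=2^{-\ell}\ \text{ for }\ell\le\ell_w^*. \tag{1}
$$

## C. Selecting the Plans

**Lemma C.1.** One can select one plan per firm, and a probability vector $p_h$ on $B_h$ for each selected post, such that
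$$
\frac1{2b_{\ell_h}}\le p_h(w)\le\frac3{2b_{\ell_h}}\qquad(w\in B_h) \tag{2}
$$
and the new residuals $R'_{w\ell}=1-\sum_{h:\ell_h\le\ell}z_hp_h(w)$ satisfy
$$
R_{w\ell}/2\le R'_{w\ell}\le2R_{w\ell}. \tag{3}
$$

We may assume $L\ge1$, since otherwise there are no posts. Posts of different plans are treated as distinct. A post $h$ of plan $\sigma$ has *mass* $\omega_h=\pi_\sigma z_h$, where $\pi$ denotes the current lotteries. It puts load $\omega_hp_h(w)$ on $(w,\ell_h)$. Initially every $p_h$ is uniform, so the total loads are $D_{w\ell}$.

### C.1 Splitting the Firms

Call $(w,\ell)$ *heavy* if the initial load satisfies $D_{w\ell}\ge2^{-\ell-2}$, and *light* otherwise. These labels never change. We have
$$
R_{w\ell}\ge2^{-\ell-1}+\sum_{j\le\ell:\ (w,j)\text{ light}}2^{-j-2}. \tag{4}
$$

Split the firms into two groups by independent fair coins. A firm contributes at most $k/b_\ell$ to $D_{w\ell}$. By Chernoff's bound, a given group carries less than a third of a given heavy load with probability at most $\exp(-b/(144k))$. For large $c_0$, a union bound gives a split in which each group carries at least $2^{-\ell}/12$ at every heavy $(w,\ell)$.

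There are two phases, one for each group. In a phase, the *active* group replaces its lotteries by single plans. The *passive* group keeps its lotteries and adjusts its vectors $p_h$ to compensate. We analyze a phase under the following conditions, which are checked in C.4.

- **(P1)** Active posts satisfy (2), and the active load at every $(w,\ell)$ is at most $2^{-\ell}$.
- **(P2)** Passive posts have uniform $p_h$. The passive load $\rho_{w\ell}$ is at most $2^{-\ell}$, and is at least $2^{-\ell-4}$ when $(w,\ell)$ is heavy.

### C.2 Passing Errors Between Levels

Fix a level $\ell$ and $f\in\mathbb R^{\mathcal K}$. Put $\tilde f(w)=f(w)/\rho_{w\ell}$ if $(w,\ell)$ is heavy, and $\tilde f(w)=0$ otherwise. With $h$ ranging over passive posts of level $\ell$, define
$$
\alpha_h(f)=\frac1{b_\ell}\sum_{w\in B_h}\tilde f(w),\qquad
(\Pi_\ell f)(w)=\frac1{b_\ell}\sum_{h:\,w\in B_h}\omega_h\alpha_h(f).
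$$
These maps are linear and preserve nonnegativity. For $f\ge0$, (P2) and the definition of $\rho$ give
$$
\alpha_h(f)\le\frac{16}b\|f\|_1,\qquad
\|\Pi_\ell f\|_1=\sum_h\omega_h\alpha_h(f)=\sum_w\rho_{w\ell}\tilde f(w)\le\|f\|_1. \tag{5}
$$

Suppose the active group's selection changes its level-$\ell$ loads by the vector $\Delta^\ell$. Define
$$
e^{-1}=0,\qquad e^\ell=\Delta^\ell+\Pi_\ell e^{\ell-1}.
$$
For a passive post of level $\ell$, take $f=e^{\ell-1}$ and replace $p_h$ by
$$
p_h'(w)=\frac{1-\tilde f(w)+\alpha_h(f)}{b_\ell}\qquad(w\in B_h). \tag{6}
$$
These entries sum to one.

The passive load at $(w,\ell)$ changes by $(\Pi_\ell e^{\ell-1})(w)-e^{\ell-1}(w)\mathbf 1\{(w,\ell)\text{ heavy}\}$. Adding $\Delta^\ell(w)$ and telescoping, the total load of $w$ over levels $0,\dots,\ell$ changes by
$$
e^\ell(w)+\sum_{j\le\ell:\ (w,j)\text{ light}}e^{j-1}(w). \tag{7}
$$

### C.3 Bounding the Errors

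We claim that the selection can be made so that, for every $\ell$,
$$
\|\Delta^\ell\|_\infty\le2^{-\ell}/256,\qquad\|\Pi_\ell e^{\ell-1}\|_\infty\le2^{-\ell}/256. \tag{8}
$$

For an active plan $\sigma$, let $a_\sigma^\ell=\sum_{h\in\sigma:\ell_h=\ell}z_hp_h$. Define $f_\sigma^{-1}=0$ and $f_\sigma^\ell=a_\sigma^\ell+\Pi_\ell f_\sigma^{\ell-1}$. The maps $\Pi_\ell$ depend only on the passive group, so linearity gives
$$
\Delta^\ell=\sum_\sigma(X_\sigma-\pi_\sigma)a_\sigma^\ell,\qquad e^\ell=\sum_\sigma(X_\sigma-\pi_\sigma)f_\sigma^\ell .
$$
A plan demands at most $k$ workers. By (5), $f_\sigma^\ell\ge0$ and $\|f_\sigma^\ell\|_1\le k$.

Define vectors indexed by all passive posts:
$$
\xi_\sigma(h)=\sqrt{\omega_h}\,\alpha_h\big(f_\sigma^{\ell_h-1}\big),\qquad
\zeta_{w\ell}(h)=\sqrt{\omega_h}\,\mathbf 1\{\ell_h=\ell,\ w\in B_h\}.
$$
Posts occupy at most $L$ levels. By (5), each level contributes at most $(16k/b)\cdot k$ to $\|\xi_\sigma\|_2^2$. Thus
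$$
\|\xi_\sigma\|_2^2\le\frac{16k^2L}b,\qquad
\|\zeta_{w\ell}\|_2^2=b_\ell\rho_{w\ell}\le b,\qquad
\langle\zeta_{w\ell},\xi_\sigma\rangle=b_\ell\,(\Pi_\ell f_\sigma^{\ell-1})(w).
$$
By (P1), the numbers $b_\ell a_\sigma^\ell(w)/(2k)$ lie in $[0,1]$, and their $\pi$-weighted sum over $\sigma$ is at most $\nu=b/(2k)$.

Apply Lemma A.1 to these numbers and the rescaled vectors, with $r=(w,\ell)$ and $\lambda=\log(8K(L+1))$. It gives
$$
2^\ell\|\Delta^\ell\|_\infty\le60\sqrt{\frac{2k\lambda}b},\qquad
2^\ell\|\Pi_\ell e^{\ell-1}\|_\infty\le\frac{240\,k\sqrt{L\lambda}}b .
$$
Both $L$ and $\lambda$ are $O(\log n)$. A large $c_0$ therefore ensures both $\nu\ge3600\lambda$ and (8).

### C.4 Proof of Lemma C.1

By (8), $\|e^\ell\|_\infty\le2^{-\ell}/128$. In (6) we then have $|\tilde f(w)|\le1/4$ and $|\alpha_h(f)|\le1/4$, so the adjusted vectors satisfy (2). Comparing (7) with (4) shows that one phase changes each residual by at most $R_{w\ell}/16$.

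In the first phase, (P1) and (P2) hold by C.1.

In the second phase, the active posts are those just adjusted. They satisfy (2), so their load is at most $\frac32\cdot2^{-\ell-1}$. The passive posts belong to the plans already selected and still have uniform vectors. By (8), their load differs from the group's initial load by at most $2^{-\ell}/256$. Since $\frac1{12}-\frac1{256}>\frac1{16}$ and $\frac12+\frac1{256}<1$, (P2) holds.

After both phases every firm has one plan, (2) holds, and each residual has changed by at most $R_{w\ell}/8$. This proves (3). ∎

## D. Assigning the Workers

Write $C_i$, $C_i^-$ and $Y_i$ for the sets in the selected plan of firm $i$.

**Lemma D.1.** Every selected post $h$ can be given exactly $z_h$ workers from $B_h$, with no worker used twice, so that the following holds. For each $i$ and $m$, at most $8\Gamma Jb(L+1)$ workers in $C_i\cap\mathcal K_i^m$ strictly prefer $i$ to their assignment.

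*Proof.* Let the set $O$ of *options* consist of the selected posts and the option $\bot$ of being unmatched. Put $x_w(h)=z_hp_h(w)$ and $x_w(\bot)=R'_{wL}>0$. Each $x_w$ is a probability distribution on $O$. Each capacity $z_o=\sum_wx_w(o)$ is an integer, and the capacities sum to $K$. In particular $|O|\le n$.

Let every worker draw $2\Gamma$ options independently from $x_w$. We show that with positive probability the draws contain an assignment, and that every assignment they contain satisfies the bound.

**Part I: all cuts are large.** For $F\subseteq O$, let
$$
\kappa(F)=\sum_wx_w(F)\big(1-x_w(F)\big).
$$
This is the cut function of the graph on $O$ with edge weights $\sum_wx_w(o)x_w(o')$. We claim $\kappa(F)\ge1/4$ whenever $\emptyset\ne F\ne O$.

By symmetry assume $\bot\notin F$. Let $h\in F$ have the largest level, $\ell$. For $w\in B_h$, (1)–(3) give
$$
x_w(F)\ge\frac1{2b_\ell},\qquad 1-x_w(F)\ge R'_{w\ell}\ge2^{-\ell-2}\ge\frac1{2b_\ell}.
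$$
One of these two factors is at least $1/2$. Each of the $b_\ell$ workers in $B_h$ thus contributes at least $1/(4b_\ell)$, which proves the claim.

**Part II: the draws contain an assignment.** By Hall's theorem it suffices that, for each $F$, at most $\sum_wx_w(F)$ workers have all their draws in $F$. Since the capacities sum to $K$, all options are then filled exactly. The cases $F=\emptyset$ and $F=O$ are immediate.

Fix any other $F$. Group each worker's draws into $\Gamma$ pairs, and let $Z$ count the pairs lying entirely in $F$. It is a sum of independent indicators, with
$$
\mathbb EZ=\Gamma\sum_wx_w(F)^2,\qquad\operatorname{Var}Z\le2\Gamma\kappa(F).
$$
If Hall's condition fails at $F$, then $Z>\Gamma\sum_wx_w(F)=\mathbb EZ+\Gamma\kappa(F)$. By Bernstein's inequality this has probability at most $e^{-\Gamma\kappa(F)/5}$.

By Part I and the Karger–Stein bound, at most $2n^{2(j+1)}\le2n^{4j}$ sets have $\kappa(F)\in[j/4,(j+1)/4)$, for each $j\ge1$. The total failure probability is at most
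$$
\sum_{j\ge1}2n^{4j}e^{-\Gamma j/20}\le\sum_{j\ge1}2n^{-6j}<\frac14 .
$$

**Part III: few workers remain willing.** Put $\ell_\bot=L$. For $x_w(o)>0$, define the *depth* of $o$ for $w$ as $\min\{\ell_o,\ell_w^*\}$. By (1) and (3), a draw has depth $\ell\le\ell_w^*$ with probability at most $R'_{w,\ell-1}\le2^{1-\ell}$. Larger depths do not occur.

If $w$ strictly prefers firm $i$ to an option of depth $\ell$, then $w\in P^\circ_{i\ell}$. This follows from (B2) when $\ell<\ell_w^*$, and from (B3) when $\ell=\ell_w^*$.

Fix $i$ and $m$. Count the workers in $C_i\cap\mathcal K_i^m$ who strictly prefer $i$ to at least one of their draws. This count is a sum of independent indicators. By (B1), its mean is at most
$$
2\Gamma\sum_{\ell=0}^LJb_\ell\,2^{1-\ell}=4\Gamma Jb(L+1)=:\Lambda .
$$
It exceeds $2\Lambda$ with probability at most $e^{-\Lambda/3}\le n^{-200}$. At most $n^2$ of the sets $\mathcal K_i^m$ are nonempty. A union bound with Part II completes the proof. ∎

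## E. Proof of Theorem 5.1

Let $u_i$ be the set of workers that Lemma D.1 assigns to the posts of firm $i$. They come from its pools, so they find it acceptable. Also $u_i\subseteq C_i\setminus C_i^-$, and $u_i$ has the same head count as $Y_i$.

Within each type, $C_i$ is an initial part of the ranking and $Y_i$ avoids it. So $u_i$ is obtained from $Y_i$ by successive upgrades within types. By Assumption 1, $u_i\in\mathcal F_i$ and
$$
v_i(u_i)\ge v_i(Y_i)=\max\{v_i(S):S\in\mathcal F_i,\ S\cap C_i=\emptyset\}. \tag{9}
$$

**Part 1.** Take $J=1$ and $H_i=C_i\cap A_i(u)$. By (9), every blocking team meets $H_i$. By Lemma D.1 and $|u_i|\le k$, this set has at most $s^*$ workers per type.

**Part 2.** Take instead $H_i=Y_i\cup\big((C_i\cap A_i(u))\setminus u_i\big)$. It avoids $u_i$ and has at most $s^*$ workers per type. Let $S\subseteq A_i(u)\setminus H_i$ be feasible. Then $S\setminus u_i$ avoids both $C_i$ and $Y_i$.

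Suppose the firm is separable. Fix a type-preserving bijection $\phi:u_i\to Y_i$, so that $\mu_{iw}\ge\mu_{i\phi(w)}$ for all $w\in u_i$. The team $S'=(S\setminus u_i)\cup\phi(S\cap u_i)$ has the head count of $S$, is feasible, and avoids $C_i$. Hence
$$
v_i(S)=v_i(S')+\sum_{w\in S\cap u_i}(\mu_{iw}-\mu_{i\phi(w)})
\le v_i(Y_i)+\sum_{w\in u_i}(\mu_{iw}-\mu_{i\phi(w)})=v_i(u_i).
$$

Suppose the firm has fixed composition. If $S$ or $u_i$ is empty, then $S$ avoids $C_i$ and (9) applies. Otherwise the two teams have the same head count, and $u_i$ is obtained from $S$ by upgrades within types. In both cases $S$ does not block.

**Part 3.** Take $H_i=C_i^-\cap A_i(u)$. It avoids $u_i$ and has at most $Js^*$ workers per type. The values $V^0\ge\dots\ge V^J$ lie in $[0,1]$, so the chosen $j$ has $V^{j-1}-V^j\le1/J$. A feasible $S\subseteq A_i(u)\setminus H_i$ avoids $C_i^-$. By (9),
$$
v_i(S)\le V^{j-1}\le V^j+1/J\le v_i(u_i)+1/J.\qquad∎
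$$

## F. Proof of Theorem 5.3

Put $\varepsilon=\gamma/4$. Run Steps 1–3 with $J=1$, a single level, target $1-\varepsilon$, and window size $b=\lceil c_1k\gamma^{-2}\log(2k/\gamma)\rceil$, where $c_1$ is a large constant. Call $w$ *tight* if $\tau_w<d_w$.

**Selecting plans.** We select plans so that every load changes by at most $\varepsilon$. The load vector of a plan has $\ell_1$ norm at most $k$. Use the pairing procedure of Lemma A.1, choosing signs by the Beck–Fiala theorem. The step at precision $2^{-j}$ then changes each load by at most $4k2^{-j}$. Stop when the probabilities are multiples of $1/G$, where $G$ is the power of two in $[9k/\varepsilon,18k/\varepsilon)$. The total change so far is at most $\varepsilon/2$.

Each firm now has at most $G$ plans, involving at most $Gkb$ workers. A plan involving $w$ contributes at least $1/(Gb)$ to her load, so at most $Gb$ firms involve her.

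Draw the plans independently. Each firm contributes at most $k/b$ to a given load, whose mean is at most 1. By Bernstein's inequality, that load deviates by more than $\varepsilon/2$ with probability at most $2\exp(-\varepsilon^2b/(10k))$. This event is mutually independent of all but $G^2b^2k$ others. For large $c_1$ the local lemma gives the selection.

**Assigning workers.** All loads are now at most 1, and tight workers have load at least $1-2\varepsilon$. Give post $h$ a share $z_h/b$ of each worker in its window. Then divide each tight worker's shares by her load.

Every tight worker is now fully assigned, and each post receives at least $z_h$. Firm $i$ receives at most $|Y_i|/(1-2\varepsilon)\le(1+\gamma)|Y_i|$. Flow integrality gives an integral assignment with the first two properties in which firm $i$ receives at most $|Y_i|+\lceil\gamma|Y_i|\rceil$ workers.

Let $u_i'$ consist of $z_h$ workers from each post $h$ of firm $i$. As in (9), it is feasible and at least as good as every feasible team avoiding $C_i$.

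A worker who strictly prefers $i$ to her assignment lies in $P_i^\circ$, by (B2) if she is tight and by (B3) otherwise. The members of $u_i$ lie in the firm's windows. So $A_i(u)$ is contained in a pool that generates the selected plan, and $C_i\cap A_i(u)$ has at most $b$ workers per type. ∎

## G. Proof of Theorem 5.4

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). Each variable is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. There are two kinds of gate.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- A PURIFY gate has two outputs, at least one of which lies in $\{0,1\}$. If its input lies in $\{0,1\}$, both outputs equal it.

**A market from a network.** Take a loopless directed network with link weights $\omega\in\{1,2\}$. Each node has one or two incoming links and at most two outgoing links.

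A node becomes $R$ identical firms. A link $a\to c$ of weight $\omega$ becomes a type of $\omega R$ workers, who list the $a$-firms and then the $c$-firms. A firm either closes, with utility 0, or operates, with utility 1. To operate it needs one worker from each incoming link and $\omega$ workers from each outgoing link of weight $\omega$. Thus $k\le6$.

In an $s$-stable matching, let $y_a$ be the fraction of $a$-firms that operate. Feasibility gives $y_c\le\omega(1-y_a)$ on every link $a\to c$.

If $y_c<1$, a closed $c$-firm has at most $s+1$ willing workers of some required type. On an incoming link, the $R(\omega(1-y_a)-y_c)$ unmatched workers are willing. On an outgoing link, at least $R(1-y_c)$ workers are willing. Therefore, for every node $c$,
$$
\Big|y_c-\min\big\{1,\ \min_{a\to c}\omega_{ac}(1-y_a)\big\}\Big|\le\eta:=\frac{s+1}R .
$$

**Simulating the gates.** Up to error $O(\eta)$, constant-size networks compute $1-y$, a copy of $y$, $\min\{1-y,1-y'\}$, $U(y)=\min\{1,2y\}$ and $W(y)=1-U(1-y)$. They therefore compute
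$$
\varphi(y)=U(W(y))=\operatorname{clip}(4y-2),\qquad\psi(y)=W(U(U(y)))=\operatorname{clip}(8y-1).
$$
Implement NOR by $\varphi(\min\{1-y,1-y'\})$ and PURIFY by $(\varphi(y),\psi(y))$. Use chains of copies for fan-out.

If the network has $m$ nodes, then $n\le5mR$ and each gate has error $O(m\eta)$. For $s=n^{1-\varepsilon}$, a value of $R$ polynomial in $m$ makes this error at most $0.1$. It also ensures $s\ge s^*$, so a solution exists.

Decode $y\le0.1$ as 0, $y\ge0.9$ as 1, and other values as $\bot$. Both $\varphi$ and $\psi$ equal 0 on $[0,0.1]$ and 1 on $[0.9,1]$. For every $y$, either $\varphi(y)=0$ or $\psi(y)=1$. Hence all gates are satisfied. ∎

## H. Proof of Theorem 5.5

The indices define a market satisfying Assumption 1, with workers ranked by index. So Theorem 5.1 applies in every round.

Take a union bound over pairs and sample sizes. With probability at least $1-\delta$, every empirical mean based on $j\in[T]$ observations is within $\beta/\sqrt j$ of its score. On this event $\mu_{iw}\le\bar\mu_{iw}$ always, and $\bar\mu_{iw}\le\mu_{iw}+2\beta/\sqrt{n_{iw}}$ whenever $n_{iw}\ge1$.

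Fix a round, and let $\bar v_i$ be the utility computed from the indices. Let $H_i$ be the set from Theorem 5.1. The set $A_i(u)$ depends only on $u$ and the workers' lists. For every feasible $S\subseteq A_i(u)\setminus H_i$,
$$
v_i(S)\le\bar v_i(S)\le\bar v_i(u_i)\le v_i(u_i)+\sum_{w\in u_i}(\bar\mu_{iw}-\mu_{iw}).
$$
The last sum therefore bounds $I_i^{s^*}(u)$.

A worker matched to firm $i$ in $T_w$ rounds contributes at most $1+\sum_{j=1}^{T_w-1}2\beta/\sqrt j\le1+4\beta\sqrt{T_w}$ in total. Since $\sum_wT_w\le Q_iT$, the Cauchy–Schwarz inequality gives the bound $K+4\beta\sqrt{Q_iKT}$. ∎
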